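# Sparsity and Accuracy of Quantile Regression Learning with Coefficient Dependent ℓ¹-Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nonzero coefficients are produced by kernel quantile regression with the ε-insensitive pinball loss and an ℓ¹-regularizer. If the response has a bounded conditional density, we prove that the fraction of nonzero coefficients is at most a constant multiple of the regularized error, up to terms of order ε² and 1/m. The bound has exponential tails and holds for every kernel, every set of m inputs and every regularization parameter. If the density is also bounded below, a converse holds: the number of nonzero coefficients controls the sample error, with no capacity condition and no factor log m. It follows that, for every kernel, the scheme is optimal in accuracy and in sparsity at the same time, up to logarithmic factors. The proofs rest on a volume inequality for the solutions of the underlying linear program.

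## 1 Introduction

Consider a Borel probability distribution $\rho$ on $X\times\mathbb R$, where $X\subset\mathbb R^n$ is compact, and an independent sample $z=\{(x_i,y_i)\}_{i=1}^m$ from it. Write $F_x$ for the distribution function of $\rho(\cdot|x)$. For a fixed $\tau\in(0,1)$, we wish to learn a function $f_{\rho,\tau}$ whose value at $x$ is a $\tau$-quantile of $F_x$. For $\varepsilon\ge0$, the ε-insensitive pinball loss [24] is

$$\psi_\tau^{(\varepsilon)}(u)=(1-\tau)(u-\varepsilon)_++\tau(-u-\varepsilon)_+ .$$

Let $K$ be a continuous kernel on $X\times X$, not necessarily symmetric or definite, and put $f_\alpha=\sum_{j=1}^m\alpha_jK(\cdot,x_j)$. Sun, Li and Sun [21] studied the estimator $f_z=f_{\alpha_z}$, where

$$\alpha_z\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^{(\varepsilon)}(f_\alpha(x_i)-y_i)+\lambda m^{q-1}\sum_{j=1}^m|\alpha_j|^q\Big\},\qquad 1\le q\le2. \tag{1}$$

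They obtained the same learning rate for all $q$. The reason to choose $q=1$, as in Vapnik's linear programming machines [23], is that the number $\|\alpha_z\|_0$ of nonzero coefficients is expected to be small. Their error analysis does not address this, and linear programming theory gives only $\|\alpha_z\|_0\le m$.

Several neighbouring problems are understood. With a Hilbert norm penalty, the number of support vectors grows linearly in $m$ on noisy data [18, 19]. For ℓ¹-penalized linear quantile regression, Belloni and Chernozhukov [2] bound the support in a sparse model under restricted and sparse eigenvalue conditions. Restricted eigenvalue conditions fail for (1), because nearby inputs give nearly equal columns. For kernel least squares with $0<q<1$, Shi, Huang, Feng and Suykens [17] use a lower bound on the size of the nonzero coefficients, which degenerates at $q=1$. Support bounds are also known for maximum likelihood estimators of Gaussian mixtures [15, 6, 7].

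The closest ideas come from the theory of degrees of freedom. For least squares with Gaussian noise, Stein's identity expresses the expected model size as a covariance. Meyer and Woodroofe [14] used this for isotonic regression, and Bellec and Zhang [1] for the lasso. For ℓ¹ quantile regression, Li and Zhu [12] identified the divergence of the fit with the number of interpolated points. In scenario optimization, Campi and Garatti [4] bound a violation probability from both sides by the number of violated or active constraints. In quantile regression that number is of order $m$.

In this paper we show that, for $q=1$, the support size takes the place of the capacity term in the error decomposition. With high confidence, and up to terms of order $\varepsilon^2+1/m$,

$$\text{regularized error of }f_z\ \asymp\ \text{regularization error}+\frac{\|\alpha_z\|_0}{m}. \tag{2}$$

The constants depend only on $\tau$ and on bounds for the conditional density. The half of (2) that bounds $\|\alpha_z\|_0$ needs only an upper bound on the density, with no smoothness or moment condition. Its analogue for least squares is false.

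Section 2 states the assumptions and results. Section 3 proves the volume inequality and derives from it estimates for the support size and the sample error. Section 4 obtains the rates and lower bounds and completes the proofs.

## 2 Assumptions and Main Results

From now on $q=1$, $\lambda>0$ and $|K|\le1$. We put $\kappa=\min\{\tau,1-\tau\}$. If (1) has several minimizers, $\alpha_z$ denotes the lexicographically smallest one. Some rule is needed, since $K\equiv1$ has both sparse and dense minimizers.

Except in Theorem 4, the inputs $\mathbf x=(x_1,\dots,x_m)$ are arbitrary and fixed, and probabilities are conditional on them. We write $F_i=F_{x_i}$, $f_i^*=f_{\rho,\tau}(x_i)$ and $\|f\|_{\mathbf x}^2=\frac1m\sum_if(x_i)^2$.

**Definition 1.** We consider the following conditions, each required for all $x\in X$.

- **(U)** $F_x$ has a density $p_x\le L$.
- **(G)** $|F_x(f_{\rho,\tau}(x)+t)-\tau|\ge b\min\{|t|,1\}$ for all $t$, where $b>0$.
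- **(P)** The density $p_x$ vanishes outside $[-1,1]$ and is at least $L_0>0$ on $[-1,1]$.

Condition (G) is the type 2 quantile condition of [20, 21] with uniform constants. It follows from (P), with $b=\min\{L_0,\kappa\}$.

As in [13], we measure errors with $\phi(t)=\min\{|t|,t^2\}$. This function satisfies $\phi(s+t)\le2\phi(s)+2\phi(t)$, and $\phi(ct)\le\max\{c,c^2\}\phi(t)$ for $c\ge0$.

**Definition 2.** The regularized error of $\alpha$ and the regularization error are

$$\mathcal Q(\alpha)=\frac1m\sum_{i=1}^m\phi(f_\alpha(x_i)-f_i^*)+\lambda\|\alpha\|_1,\qquad D(\lambda)=\min_\alpha\mathcal Q(\alpha).$$

To compare $\mathcal Q$ with the usual regularized excess risk, let $J_y(\alpha)$ be $m$ times the objective in (1), and put

$$G_i(v)=(1-\tau)F_i(v-\varepsilon)+\tau F_i(v+\varepsilon),\qquad e_i(v)=\int_{f_i^*}^v(G_i(t)-\tau)\,dt,$$

$$\bar J(\alpha)=\sum_{i=1}^me_i(f_\alpha(x_i))+m\lambda\|\alpha\|_1 .$$

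Then $\mathbb E[J_y(\alpha)-J_y(\beta)]=\bar J(\alpha)-\bar J(\beta)$ for fixed $\alpha$ and $\beta$.

**Proposition 1.** Under (U) and (G),

$$\tfrac b4\,\mathcal Q(\alpha)-L\varepsilon^2\le\bar J(\alpha)/m\le(1+2L)(\mathcal Q(\alpha)+\varepsilon^2).$$

*Proof.* Note that $b\le\min\{1,L\}$ and $F_i(v-\varepsilon)\le G_i(v)\le F_i(v+\varepsilon)$. For $t\ge0$ we get

$$e_i(f_i^*+t)\ge\tfrac b2\phi((t-\varepsilon)_+)-\tfrac L2\varepsilon^2\ge\tfrac b4\phi(t)-L\varepsilon^2,$$

and the case $t<0$ is symmetric. Also $e_i(f_i^*+t)\le|t|\min\{1,L(|t|+\varepsilon)\}\le(1+2L)(\phi(t)+\varepsilon^2)$. Sum over $i$. ∎

Our main results are the two halves of (2).

**Theorem 1.** Assume (U). For all $\lambda>0$, $\varepsilon\ge0$ and $0<\delta<1$, with confidence $1-\delta$,

$$\|\alpha_z\|_0\le C_1m\{\mathcal Q(\alpha_z)+\varepsilon^2\}+2\log\frac1\delta .$$

The constant $C_1$ depends only on $\tau$ and $L$.

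**Theorem 2.** Assume (U) and (P). For all $\lambda>0$, $0\le\varepsilon\le1$ and $0<\delta<1$, with confidence $1-\delta$,

$$\mathcal Q(\alpha_z)\le C_2\Big\{D(\lambda)+\varepsilon^2+\frac{\|\alpha_z\|_0+\log(1/\delta)}m\Big\}.$$

The constant $C_2$ depends only on $\tau$, $L$ and $L_0$.

Since $\mathcal Q(\alpha_z)\ge D(\lambda)$, the two theorems give (2). Their proofs use no property of the matrix $\mathbf K=(K(x_i,x_j))$, not even that it is square. They therefore also hold for ℓ¹-penalized linear quantile regression with any design and any number of covariates.

Three examples with $\varepsilon=0$ show why the penalty, the noise and the loss all matter in Theorem 1.

- Take $q>1$, $K\equiv1$, $\lambda=1/m$, Gaussian noise and a nonzero constant target. With probability tending to one all $m$ coefficients are nonzero, while the regularized error is of order $1/m$.
- Let $\mathbf K$ be the identity and let $y_i=f_i^*=1/m$ be noiseless. For $\lambda<\tau/m$ we have $\|\alpha_z\|_0=m$ and $m\mathcal Q(\alpha_z)<1$.
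- Let $\mathbf K$ be the identity, $y_i$ uniform on $[-1,1]$ and $f_i^*=0$. Use the square loss with $\lambda=2(1-t)/m$ and $t$ small. Then $\|\alpha_z\|_0$ is of order $tm$, whereas $m\mathcal Q(\alpha_z)$ is of order $t^2m$.

One consequence of (2) is that $\lambda$ can be chosen by counting coefficients, without validation data or knowledge of the noise. Write $\mathcal Q_\lambda$ and $k_\lambda$ for the values of $\mathcal Q(\alpha_z)$ and $\|\alpha_z\|_0$ at the parameter $\lambda$.

**Corollary 1.** In the setting of Theorem 2, let $\mathcal G$ be a finite set of parameters on which $D(\lambda)\le R\lambda$. Let $\hat\lambda$ minimize $m\lambda+k_\lambda$ over $\mathcal G$. With confidence $1-\delta$,

$$\mathcal Q_{\hat\lambda}+\frac{k_{\hat\lambda}}m\le C\Big\{\min_{\lambda\in\mathcal G}(\mathcal Q_\lambda+\lambda)+\varepsilon^2+\frac{\log(2|\mathcal G|/\delta)}m\Big\},$$

where $C$ depends only on $\tau,L,L_0,R$.

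We next identify the best possible support size for each kernel. Let $B_R=\{f_\alpha:\|\alpha\|_1\le R\}$, and identify functions with their vectors of values on $\mathbf x$.

**Definition 3.** The Kolmogorov widths of the kernel sections and their critical dimension are

$$d_k=\min_{\dim V\le k}\ \max_{j\le m}\ \min_{f\in V}\|K(\cdot,x_j)-f\|_{\mathbf x},\qquad N_{\mathbf x}=\min\{k\ge1:d_k\sqrt{m\log(2m)}\le k\}.$$

**Theorem 3.** (a) Assume (U) and (G), and suppose that $f_{\rho,\tau}$ agrees on $\mathbf x$ with an element of $B_R$, where $R\ge1$. Let $N\ge N_{\mathbf x}$ be an integer, $\varepsilon^2\le N/m$, and $\lambda=AN/m$ with $A\ge A_0(R,b,L)$. With confidence $1-2e^{-N}$,

$$\|f_z-f_{\rho,\tau}\|_{\mathbf x}^2\le C_3\frac Nm\qquad\text{and}\qquad\|\alpha_z\|_0\le C_3N, \tag{3}$$

where $C_3$ depends only on $A,R,b,L,\tau$.

(b) There is an absolute constant $c>0$ such that the following hold whenever $N_{\mathbf x}\ge34$.

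- Let $\Gamma\ge1$. If every $f\in B_1$ is within squared distance $\Gamma N_{\mathbf x}/m$ of some $f_\alpha$ with $\|\alpha\|_0\le k$, then $k+1\ge cN_{\mathbf x}/(\Gamma\log^2(2m))$.
- Under Gaussian noise of variance one, every estimator has squared error at least $cN_{\mathbf x}/(m\log(2m))$ with probability at least $1/2$, for some $f_{\rho,\tau}\in B_1$.

Thus, in the worst case over $B_1$, no method is more accurate than (1) by more than a factor of order $\log m$. No equally accurate expansion on the inputs is shorter by more than a factor of order $\log^2m$.

Since $d_k\le1$, every kernel has $N_{\mathbf x}\le\sqrt{m\log(2m)}+1$. For a $C^s$ kernel on a cube, piecewise Taylor expansion gives $d_k=O(k^{-s/n})$, so $N_{\mathbf x}=O((m\log m)^{n/(2n+2s)})$. For a fixed Gaussian kernel, truncating the exponential series gives $N_{\mathbf x}=O((\log m/\log\log m)^n)$.

For random inputs and assumptions of the kind used in [21], the logarithms disappear. The approximation condition is

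$$f_{\rho,\tau}=L_Kg:=\int_XK(\cdot,t)g(t)\,d\rho_X(t)\quad\text{for some }g\in L^2_{\rho_X}. \tag{4}$$

This is the condition of [21] with $r=1/2$. Let $\mathcal B$ be the absolutely convex hull of $\{K(\cdot,t):t\in X\}$. Let $\mathcal N_2$ denote the ℓ²-empirical covering number, maximized over all finite samples. The capacity condition, verified for smooth kernels in [16], is

$$\log\mathcal N_2(\mathcal B,t)\le c_\mu t^{-\mu}\quad\text{for all }t>0,\text{ where }0<\mu<2. \tag{5}$$

**Theorem 4.** Assume (U), (G), (4) and (5). Take $\varepsilon\le m^{-1/(2+\mu)}$ and $\lambda=Am^{-2/(2+\mu)}$, with $A$ a sufficiently large constant. For large $m$, with confidence $1-7\exp(-m^{\mu/(2+\mu)})$,

$$\|f_z-f_{\rho,\tau}\|_{L^2_{\rho_X}}^2\le C_4m^{-\frac2{2+\mu}}\qquad\text{and}\qquad\|\alpha_z\|_0\le C_4m^{\frac\mu{2+\mu}},$$

where $C_4$ is independent of $m$.

The error bounds in Theorems 3 and 4 come from standard localization. The new content is the sparsity.

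The order $m^{\mu/(2+\mu)}$ is attained. Let $\rho_X$ be uniform on $[0,1]$, let $K(x,t)=(x-t)_+^{s-1}$ with an integer $s\ge2$, and let $f_{\rho,\tau}(x)=x^s/s$. Then (4) holds with $g\equiv1$, and (5) holds with $\mu=1/s$ by [3]. On an interval of length $h$, the squared $L^2$ distance from $x^s/s$ to the polynomials of degree less than $s$ is $c_sh^{2s+1}$. By convexity, a $k$-term expansion therefore has squared error at least $c_s(k+1)^{-2s}$. Theorem 4 now shows that the number of knots of $f_z$ has exact order $m^{1/(2s+1)}$. For $s=2$, this estimator is the quantile smoothing spline of [10] without its free affine part.

## 3 Estimates for the support size and the sample error

Assume (U) throughout this section, and write $p_i=p_{x_i}$. We regard $\alpha=\alpha_z$ as a function of $y\in\mathbb R^m$. Its graph is semialgebraic, so the sets and projections used below are Borel. Put

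$$v=\mathbf K\alpha,\qquad S=\{j:\alpha_j\ne0\},\qquad I=\{i:|y_i-v_i|=\varepsilon\}.$$

By optimality there are $u_i\in\partial\psi_\tau^{(\varepsilon)}(v_i-y_i)\subset[-\tau,1-\tau]$ with $-\mathbf K^\top u\in m\lambda\,\partial\|\alpha\|_1$. For $i\notin I$, the number $u_i$ equals $1-\tau$, $0$ or $-\tau$ according as $y_i$ lies below, inside or above $[v_i-\varepsilon,v_i+\varepsilon]$. For every $\beta$, with $w=\mathbf K\beta$, it follows that

$$m\lambda(\|\alpha\|_1-\|\beta\|_1)\le-\sum_iu_i(v_i-w_i)\le m\lambda\|\alpha-\beta\|_1. \tag{6}$$

The first lemma is the familiar exact-fit property (compare [9, 12]).

**Lemma 1.** For almost every $y$, the submatrix $\mathbf K_{I,S}$ is square and invertible, or else $I=S=\emptyset$. In particular, $\|\alpha_z\|_0=|I|$.

*Proof.* Suppose $d\ne0$ is supported on $S$ and $(\mathbf Kd)_I=0$. Then $J_y(\alpha+td)$ is affine in $t$ near $0$, and hence constant there. One sign of $t$ gives a lexicographically smaller minimizer, which is impossible. So the columns of $\mathbf K_{I,S}$ are independent.

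Next, $y_I-\mathbf K_{I,S}\alpha_S\in\{\pm\varepsilon\}^I$. If $|S|<|I|$, this confines $y$ to one of finitely many proper affine subspaces. ∎

The second lemma says that two different solutions are always separated in a single coordinate.

**Lemma 2.** Let $y$ and $\tilde y$ have solutions $\alpha\ne\tilde\alpha$, with fitted vectors $v$ and $\tilde v$. After possibly exchanging the two, there are an index $i$ and $\eta\in\{-\varepsilon,\varepsilon\}$ such that

$$\tilde y_i\le\tilde v_i+\eta<v_i+\eta\le y_i. \tag{7}$$

*Proof.* Suppose not, and put $d=\tilde\alpha-\alpha$. Consider the sum of one-sided derivatives $J_y'(\alpha;d)+J_{\tilde y}'(\tilde\alpha;-d)$. The penalty contributes at most $0$, by convexity. An index with $\tilde v_i<v_i$ contributes $v_i-\tilde v_i$ times

$$(1-\tau)\big(\mathbf 1_{\tilde y_i\le\tilde v_i-\varepsilon}-\mathbf 1_{y_i<v_i-\varepsilon}\big)+\tau\big(\mathbf 1_{\tilde y_i\le\tilde v_i+\varepsilon}-\mathbf 1_{y_i<v_i+\varepsilon}\big).$$

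This is at most $0$ because (7) fails. Indices with $\tilde v_i>v_i$ are symmetric, and the remaining ones contribute $0$.

Each of the two derivatives is nonnegative by optimality, so both vanish. The objectives are piecewise linear. Hence $\alpha+td$ minimizes $J_y$ and $\tilde\alpha-td$ minimizes $J_{\tilde y}$ for small $t>0$. One of $d$ and $-d$ has a negative first nonzero entry, which contradicts the tie-breaking rule. ∎

We can now prove the volume inequality. Its decomposition over optimal bases goes back to the finite-sample density formula of Koenker and Bassett [9].

**Proposition 2.** For each $i$, let $T_i^-\le T_i^+$ be nonrandom, nondecreasing Lipschitz functions from $\mathbb R$ to $[0,1]$, with $T_i^-=T_i^+$ if $\varepsilon=0$. Define

$$\Lambda_i=\begin{cases}
\dfrac{T_i^-(v_i)}{F_i(v_i-\varepsilon)},&y_i<v_i-\varepsilon,\\[2mm]
\dfrac{T_i^+(v_i)-T_i^-(v_i)}{F_i(v_i+\varepsilon)-F_i(v_i-\varepsilon)},&|y_i-v_i|<\varepsilon,\\[2mm]
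\dfrac{1-T_i^+(v_i)}{1-F_i(v_i+\varepsilon)},&y_i>v_i+\varepsilon,\\[2mm]
\dfrac{(T_i^\pm)'(v_i)}{p_i(y_i)},&y_i=v_i\pm\varepsilon.
\end{cases}$$

Then $\mathbb E\prod_i\Lambda_i\le1$. In particular, $\sum_i\log\Lambda_i\le\log(1/\delta)$ with confidence $1-\delta$.

*Proof.* Since $y_i$ has a density, almost surely the relevant denominator is positive and the derivative exists.

Let $\Phi$ be the standard normal distribution function and let $\zeta>0$. Replace $T_i^-$ and $T_i^+$ by

$$\frac{T_i^-+\zeta\Phi}{1+2\zeta}\qquad\text{and}\qquad\frac{T_i^++\zeta\Phi+\zeta\mathbf 1_{\varepsilon>0}}{1+2\zeta}.$$

The new $\Lambda_i$ is at least the old one divided by $1+2\zeta$, and $\zeta$ is arbitrary. So we may assume that the functions are strictly increasing with values in $(0,1)$, and that $T_i^-<T_i^+$ if $\varepsilon>0$.

Let the pattern $\sigma$ of $y$ record, for each $i$, the position of $y_i$ relative to $v_i-\varepsilon$ and $v_i+\varepsilon$. Attach to $y$ the box $C(y)=\prod_iC_i\subset(0,1)^m$, where in the four cases above $C_i$ is, respectively,

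$$(0,T_i^-(v_i)),\qquad(T_i^-(v_i),T_i^+(v_i)),\qquad(T_i^+(v_i),1),\qquad\{T_i^\pm(v_i)\}.$$

We claim that $C(y)$ and $C(\tilde y)$ are disjoint unless $y$ and $\tilde y$ have the same solution and the same pattern. If the solutions agree and the patterns differ, this is clear. If the solutions differ, take $i$ and $\eta=\pm\varepsilon$ from Lemma 2, and let $T=T_i^\pm$ accordingly. Then $C_i\subset[T(v_i),1)$ and $\tilde C_i\subset(0,T(\tilde v_i)]$, while $T(\tilde v_i)<T(v_i)$. The claim follows.

Fix a support $S$ and a pattern $\sigma$ of the kind allowed by Lemma 1. The pattern determines $I$. Let $Y_{S,\sigma}$ be the set of $y$ with this support and pattern, and let $W$ be its projection to the coordinates in $I$. On $Y_{S,\sigma}$, the vector $v$ is an affine function of $y_I$, since $\mathbf K_{I,S}$ is invertible.

Given $y_I\in W$, each $y_i$ with $i\notin I$ is confined to an interval, and $\Lambda_i$ is the length $|C_i|$ divided by the probability of that interval. Integrating out these coordinates gives

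$$\mathbb E\Big[\mathbf 1_{Y_{S,\sigma}}\prod_i\Lambda_i\Big]\le\int_W\prod_{i\in I}(T_i^\pm)'(v_i)\prod_{i\notin I}|C_i|\,dy_I,$$

with no integration if $I$ is empty. For $i\in I$, the value $v_i=y_i\mp\varepsilon$ depends on $y_i$ alone. Substitute $t_i=T_i^\pm(v_i)$ in each of these coordinates. By Fubini's theorem, the right side is the Lebesgue measure of $\bigcup_{y\in Y_{S,\sigma}}C(y)$.

By the claim, these unions are disjoint subsets of the unit cube for different $(S,\sigma)$. Summing proves the first assertion, and Markov's inequality gives the second. ∎

Choosing $T_i^\pm$ steeper than $F_i$ makes each point of $I$ contribute a fixed gain. This bounds $|I|$ from above.

**Proposition 3.** Let $\beta$ be nonrandom and $w=\mathbf K\beta$. With confidence $1-\delta$,

$$\|\alpha_z\|_0\le\frac{2Lm\lambda}{\tau(1-\tau)}\|\alpha_z-\beta\|_1+C\sum_{i=1}^m\{\phi(v_i-f_i^*)+\phi(w_i-f_i^*)+\varepsilon^2\}+2\log\frac1\delta,$$

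where $C$ depends only on $\tau$ and $L$.

*Proof.* Put $a=\kappa/2$. Let $\Theta$ be the distribution function with density $\exp(-\operatorname{dist}(t,[a,1-a])/a)$. Then $\Theta(t)=t$ for $|t-\tau|\le a$. There is a constant $c_\tau$ such that, for all real $t$,

$$\begin{aligned}
\log\Theta(\tau+t)&\ge\log\tau+t/\tau-c_\tau\phi(t),\\
\log(1-\Theta(\tau+t))&\ge\log(1-\tau)-t/(1-\tau)-c_\tau\phi(t),\\
\log\Theta'(\tau+t)&\ge-c_\tau\phi(t).
\end{aligned} \tag{8}$$

For $|t|\le a$ this is Taylor's formula. For $|t|>a$ it holds because the left sides are bounded below by a constant times $-(1+|t|)$, while $\phi(t)\ge a^2(1+|t|)/2$.

Apply Proposition 2 with

$$T_i^\pm(t)=\Theta\big(F_i(t\pm\varepsilon)+L(t-w_i)\big).$$

Put $h_i=L(v_i-w_i)$ and $r_i=L|v_i-f_i^*|+L\varepsilon+|h_i|$. At $t=v_i$, both arguments of $\Theta$ are within $r_i$ of $\tau$. There are four cases.

- If $y_i<v_i-\varepsilon$, use (8) and $\log F\le\log\tau+(F-\tau)/\tau$ with $F=F_i(v_i-\varepsilon)$. This gives $\log\Lambda_i\ge h_i/\tau-c_\tau\phi(r_i)$.
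- If $y_i>v_i+\varepsilon$, the symmetric argument gives $\log\Lambda_i\ge-h_i/(1-\tau)-c_\tau\phi(r_i)$.
- If $|y_i-v_i|<\varepsilon$, the mean value theorem gives $\log\Lambda_i\ge-c_\tau\phi(r_i)$.
- If $i\in I$, then $\Lambda_i$ is a value of $\Theta'$ times $1+L/p_i(y_i)\ge2$. Hence $\log\Lambda_i\ge\log2-c_\tau\phi(r_i)$.

In the last case we also use

$$\frac{|u_ih_i|}{\tau(1-\tau)}\le\frac{r_i}\kappa\le\frac16+\frac6{\kappa^2}\phi(r_i),\qquad\log2-\frac16>\frac12 .$$

Thus in all four cases

$$\log\Lambda_i\ge\frac12\mathbf 1_{i\in I}+\frac{u_ih_i}{\tau(1-\tau)}-\Big(c_\tau+\frac6{\kappa^2}\Big)\phi(r_i).$$

Sum over $i$, and apply Lemma 1, the right inequality in (6), and Proposition 2. The result follows since $r_i\le2L(|v_i-f_i^*|+|w_i-f_i^*|+\varepsilon)$. ∎

Choosing $T_i^\pm$ flatter than $F_i$ gives an estimate in the opposite direction.

**Proposition 4.** Assume also (P) and $\varepsilon\le1$. With confidence $1-\delta$,

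$$\Delta:=\bar J(\alpha_z)-\min\bar J\le\frac{32L}{\kappa L_0}\Big(\|\alpha_z\|_0+\log\frac1\delta\Big).$$

*Proof.* Let $\beta$ minimize $\bar J$ and put $w=\mathbf K\beta$. Let $\pi$ be the projection of $\mathbb R$ onto $[-1-\varepsilon,1+\varepsilon]$, and set $h_i=\pi(v_i)-\pi(w_i)$. Almost everywhere on this interval, $\kappa L_0\le G_i'\le L$. The optimality condition for $\beta$ therefore gives

$$\Delta\ge\sum_i\int_{w_i}^{v_i}(G_i(t)-G_i(w_i))\,dt\ge\frac{\kappa L_0}2\sum_ih_i^2. \tag{9}$$

Let $\chi_i$ be a primitive of $G_i-\tau-u_i$. The left inequality in (6) gives $\Delta\le\sum_i(\chi_i(v_i)-\chi_i(w_i))$. The function $\chi_i$ is convex, nonincreasing to the left of $-1-\varepsilon$, and nondecreasing to the right of $1+\varepsilon$. So $\chi_i(w_i)\ge\chi_i(\pi(w_i))$.

If $v_i>1+\varepsilon$, then $u_i=1-\tau$ and $\chi_i$ is constant to the right of $1+\varepsilon$. The case $v_i<-1-\varepsilon$ is symmetric. Hence $\chi_i(v_i)=\chi_i(\pi(v_i))$, and convexity yields

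$$\Delta\le\sum_ih_i\,(G_i(v_i)-\tau-u_i). \tag{10}$$

Put $\theta=\kappa L_0/(16L)$ and $s_i(t)=-\theta(\pi(t)-\pi(w_i))$. Since $L_0\le1/2\le L$, we have $|s_i|\le4\theta\le1/8$ and $|s_i'|+L|s_i|\le L_0/4$. Define

$$T_i^-(t)=F_i(t-\varepsilon)\{1+s_i(t)(1-G_i(t))\},$$

$$T_i^+(t)=1-\{1-F_i(t+\varepsilon)\}\{1-s_i(t)G_i(t)\}.$$

The definition of $G_i$ gives

$$T_i^+(t)-T_i^-(t)=\{F_i(t+\varepsilon)-F_i(t-\varepsilon)\}\{1+s_i(t)(\tau-G_i(t))\}.$$

So $0\le T_i^-\le T_i^+\le1$, and the two functions coincide if $\varepsilon=0$. The function $T_i^\pm$ equals $0$ where $t\pm\varepsilon\le-1$ and equals $1$ where $t\pm\varepsilon\ge1$. Almost everywhere in between,

$$(T_i^\pm)'(t)\ge\tfrac78p_i(t\pm\varepsilon)-\tfrac14L_0\ge\tfrac12p_i(t\pm\varepsilon).$$

Proposition 2 therefore applies.

Put $\xi_i=\theta h_i(G_i(v_i)-\tau-u_i)$, so that $|\xi_i|\le\theta|h_i|\le1/8$. For $i\notin I$ we have $\Lambda_i=1+\xi_i$, and hence $\log\Lambda_i\ge\xi_i-\theta^2h_i^2$. For $i\in I$ we have $\log\Lambda_i\ge-\log2\ge\xi_i-1$. By (9) and (10),

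$$\sum_i\log\Lambda_i\ge\theta\Delta\Big(1-\frac{2\theta}{\kappa L_0}\Big)-|I|\ge\frac\theta2\Delta-|I|.$$

Lemma 1 and Proposition 2 finish the proof. ∎

## 4 Error Bounds and Sparsity Rates by Localization

Besides symmetrization, contraction, and the inequalities of Bernstein, Dudley and Fano (see [22]), we use the following two published results.

**Lemma 3.** (a) (Klein and Rio [8, Theorem 1.1].) Let $Z$ be the supremum of a countable family of sums $\sum_ig_i(y_i)$ of independent centered terms. Suppose every term is bounded by $M$ in absolute value and every sum has variance at most $V$. Then, for $t>0$,

$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2V+4M\,\mathbb EZ+3Mt}\Big).$$

(b) ([5, Theorem 11.2].) Let $\mathcal F$ be a class of functions bounded by $M$ in absolute value. For independent inputs drawn from $\rho_X$ and $t>0$,

$$\mathbb P\big(\exists f\in\mathcal F:\|f\|_{L^2_{\rho_X}}>2\|f\|_{\mathbf x}+t\big)\le3\,\mathcal N_2\Big(\mathcal F,\frac{\sqrt2\,t}{24}\Big)\exp\Big(-\frac{mt^2}{288M^2}\Big).$$

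With independent random signs $\omega_i$, define

$$\mathcal R(N)=\mathbb E\sup\Big\{\sum_i\omega_if(x_i):f\in B_1,\ m\|f\|_{\mathbf x}^2\le N\Big\}.$$

**Proposition 5.** Assume (U) and (G). Let $N,R\ge1$ satisfy $\mathcal R(N)\le3N$, $\varepsilon^2\le N/m$ and $\max_i|f_i^*|\le R$. Suppose that some $\beta$ has $\|\beta\|_1\le R$ and $\|f_\beta-f_{\rho,\tau}\|_{\mathbf x}^2\le R^2N/m$. If $\lambda=AN/m$ with $A\ge A_0(R,b,L)$, then with confidence $1-e^{-N}$,

$$\|\alpha_z\|_1\le5R\qquad\text{and}\qquad\|f_z-f_{\rho,\tau}\|_{\mathbf x}^2\le2(A^{4/3}+R^2)N/m.$$

*Proof.* Take $A$ so large that $M=A^{2/3}\ge4R$, and let

$$\mathcal K=\{\gamma:\|\gamma\|_1\le4R,\ m\|f_\gamma\|_{\mathbf x}^2\le M^2N\}.$$

Let $Z$ be the supremum over $\gamma\in\mathcal K$ of

$$\bar J(\beta+\gamma)-\bar J(\beta)-J_y(\beta+\gamma)+J_y(\beta).$$

This expression is continuous in $\gamma$. It is a sum of independent centered terms, of which the $i$th is bounded by $|f_\gamma(x_i)|\le M$, and its variance is at most $M^2N$. Symmetrization and contraction give $\mathbb EZ\le2M\mathcal R(N)\le6MN$. By Lemma 3(a) with $t=7MN$, we have $Z\le13MN$ with confidence $1-e^{-N}$.

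For $\gamma\in\mathcal K$ we have $|f_{\beta+\gamma}(x_i)-f_i^*|\le6R$, and $\phi(t)\ge t^2/(6R)$ in this range. On the event above, Proposition 1 thus gives

$$J_y(\beta+\gamma)-J_y(\beta)\ge\frac b{48R}m\|f_\gamma\|_{\mathbf x}^2+AN(\|\gamma\|_1-2R)-13MN-C'N,$$

where $C'$ depends only on $R,b,L$.

If $\|\gamma\|_1=4R$, the right side is at least $N(2RA-13A^{2/3}-C')$. If $m\|f_\gamma\|_{\mathbf x}^2=M^2N$, it is at least $N(bA^{4/3}/(48R)-2RA-13A^{2/3}-C')$. Both are positive for large $A$. By convexity, $\alpha_z-\beta\in\mathcal K$, which implies the two bounds. ∎

The lower bounds use the principle that the widths of a dictionary bound the entropy of its convex hull from below (compare [11]). We need a local form of it.

**Lemma 4.** Let $\nu\ge1$ be an integer and $0<r\le d_{\nu-1}/(2\sqrt\nu)$. Then $B_1$ contains at least $\frac12e^{\nu/8}$ functions with $\|f\|_{\mathbf x}=r$ and mutual distances greater than $r$.

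*Proof.* Since $d_{\nu-1}>0$, the rank of $\mathbf K$ is at least $\nu$. Choose $\nu$ columns spanning a parallelepiped of maximal volume. By maximality, each chosen column is a farthest column from the span of the other $\nu-1$, so its distance from that span is at least $d_{\nu-1}$. Hence, on the span of the chosen columns, each coefficient functional has norm at most $1/d_{\nu-1}$.

Let $\varphi_1,\dots,\varphi_\nu$ be an orthonormal basis of this span. For $\omega\in\{\pm1\}^\nu$, put $f^\omega=r\nu^{-1/2}\sum_l\omega_l\varphi_l$. Averaged over $\omega$, the ℓ¹ norm of the coefficients of $f^\omega$ is at most $r\sqrt\nu/d_{\nu-1}\le1/2$. So at least half of the $f^\omega$ lie in $B_1$.

By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most $2^\nu e^{-\nu/8}$ points. Greedy selection gives at least $\frac12e^{\nu/8}$ admissible sign vectors with mutual Hamming distances greater than $\nu/4$. The corresponding functions are more than $r$ apart. ∎

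It remains to assemble the results of Section 2.

*Proof of Theorem 1.* Apply Proposition 3 with a minimizer $\beta$ of $\mathcal Q$, which does not depend on $y$. We obtain

$$\|\alpha_z\|_0\le Cm\{\mathcal Q(\alpha_z)+\mathcal Q(\beta)+\varepsilon^2\}+2\log(1/\delta),$$

and $\mathcal Q(\beta)\le\mathcal Q(\alpha_z)$. ∎

*Proof of Theorem 2.* By Proposition 1,

$$\tfrac b4\mathcal Q(\alpha_z)-L\varepsilon^2\le\frac{\min\bar J+\Delta}m\le(1+2L)(D(\lambda)+\varepsilon^2)+\frac\Delta m .$$

Now apply Proposition 4. ∎

*Proof of Corollary 1.* Put $t=\varepsilon^2+\log(2|\mathcal G|/\delta)/m$. Apply Theorems 1 and 2 to every $\lambda\in\mathcal G$, each with failure probability $\delta/(2|\mathcal G|)$. With confidence $1-\delta$, for all $\lambda\in\mathcal G$,

$$\mathcal Q_{\hat\lambda}+\frac{k_{\hat\lambda}}m\le C'\Big(\hat\lambda+\frac{k_{\hat\lambda}}m+t\Big)\le C'\Big(\lambda+\frac{k_\lambda}m+t\Big)\le C(\lambda+\mathcal Q_\lambda+t).\qquad∎$$

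*Proof of Theorem 3.* Put $\ell=\log(2m)$.

(a) Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto a subspace attaining $d_N$, and let $\mathbf K_j$ be the $j$th column of $\mathbf K$. In the Euclidean inner product, for $\|\alpha\|_1\le1$,

$$\langle\omega,\mathbf K\alpha\rangle\le|\Pi\omega|\,|\mathbf K\alpha|+\max_j|\langle\omega,\mathbf K_j-\Pi\mathbf K_j\rangle|.$$

Hence $\mathcal R(N)\le N+d_N\sqrt{2m\ell}\le3N$. Proposition 5 gives the first bound in (3), and also $m\mathcal Q(\alpha_z)\le CN$. Theorem 1 with $\delta=e^{-N}$ gives the second bound.

(b) Write $N=N_{\mathbf x}$. For $1\le\nu\le N$, the minimality of $N$ gives $d_{\nu-1}\ge d_{N-1}\ge N/(2\sqrt{m\ell})$. So Lemma 4 applies whenever $r^2\le N^2/(16\nu m\ell)$.

For the first assertion, take $r^2=16\Gamma N/m$ and $\nu=\lfloor N/(256\Gamma\ell)\rfloor$. Suppose $\nu\ge1$. Each function from Lemma 4 lies within $r/4$ of one of at most $m^k$ subspaces of dimension at most $k$. The projections of the functions assigned to a given subspace have norm at most $r$ and are more than $r/2$ apart. By a volume comparison there are at most $5^k$ of them. Thus $(5m)^k\ge\frac12e^{\nu/8}$, and so

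$$(k+1)\log(5m)\ge\frac N{2048\,\Gamma\ell}.$$

This inequality is trivial if $\nu=0$. Since $\log(5m)\le3\ell$, the assertion follows.

For the second assertion, take $\nu=N$ and $r^2=N/(128m\ell)$. Use the functions from Lemma 4 as targets, with Gaussian noise shifted to have $\tau$-quantile $0$. The pairwise Kullback–Leibler divergences are at most $2mr^2\le N/32$. By Fano's inequality, any procedure misidentifies one of the targets with probability at least

$$1-\frac{N/32+\log2}{N/8-\log2}\ge\frac12 .$$

Hence every estimator has squared error at least $r^2/4$ with probability at least $1/2$ for one of them. ∎

*Proof of Theorem 4.* Let $N=c_0m^{\mu/(2+\mu)}$ with $c_0\ge1$, and take $m$ so large that $\log(2m)\le N\le m$. Since $B_1\subset\mathcal B$, Dudley's inequality and (5) give $\mathcal R(N)\le Cm^{\mu/4}N^{1/2-\mu/4}$ for all inputs. Fix $c_0$ so that this is at most $3N$.

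We next bound the hypothesis error. Put $T=\sqrt{m/N}$, $\bar g=g\mathbf 1_{|g|\le T}$ and $\beta_j=\bar g(x_j)/m$. Then

$$\|L_K\bar g-f_{\rho,\tau}\|_\infty\le\|g\|^2_{L^2_{\rho_X}}/T.$$

For each $i$, condition on $x_i$ and apply Bernstein's inequality to the terms $\bar g(x_j)K(x_i,x_j)$ with $j\ne i$. The term $j=i$ contributes at most $2T/m$. With probability at least $1-2e^{-2N}$,

$$|f_\beta(x_i)-L_K\bar g(x_i)|\le C\big(\|g\|_{L^2_{\rho_X}}\sqrt{N/m}+TN/m\big)\le C'\sqrt{N/m}.$$

These bounds hold for all $i$ with confidence $1-e^{-N}$. Bernstein's inequality also gives $\|\beta\|_1\le\|g\|_{L^2_{\rho_X}}+C'$ with confidence $1-e^{-N}$. Finally, $\|f_{\rho,\tau}\|_\infty\le\|g\|_{L^2_{\rho_X}}$.

So, with confidence $1-2e^{-N}$, the inputs satisfy the hypotheses of Proposition 5 with an $R$ depending only on $\|g\|_{L^2_{\rho_X}}$. If $A\ge c_0A_0$, Proposition 5 and Theorem 1 give (3) and $\|\alpha_z\|_1\le5R$, with total confidence $1-4e^{-N}$.

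Apply Lemma 3(b) to $\mathcal F=5R\mathcal B-f_{\rho,\tau}$, with $M=6R$ and $t=C''\sqrt{N/m}$. By (5) and $(m/N)^{\mu/2}\le N$, the exceptional probability is at most $3e^{-N}$ when $C''$ is large. This transfers the error bound in (3) to $L^2_{\rho_X}$ and proves the theorem. ∎
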